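# Linear Bandits that Count Pending Conversions as Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** When conversions arrive late and non-conversions are never reported, the simplest way to run a linear bandit is to label each round zero until it converts. The algorithm OTFLinUCB of Vernade et al. does this and widens its confidence intervals to cover the bias. We ask what happens without the widening, and give nearly matching upper and lower bounds on the worst-case regret for every delay distribution and dimension. With changing action sets, the price of delay is the *square* of a trimmed mean delay. For power-law delays it vanishes when the tail index exceeds $1/2$, even if the mean is infinite, and it makes the regret linear when the index is below $1/2$. On fixed action sets in the plane, the price is $\tilde\Theta(m^{3/2})$ for a constant delay $m$ and $\tilde\Theta(m^{5/3})$ for geometric or uniform delays of the same scale. Earlier feedback can therefore increase the worst-case regret polynomially. Finally, the correction in the Thompson sampling variant OTFLinTS is too weak: it suffers regret $\tilde\Omega(m^2)$ where OTFLinUCB suffers $\tilde O(m)$.

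## 1. Introduction

An advertising system learns of a purchase hours or days after the display that caused it, and it never learns that a purchase will not happen. Its log holds one row per display, with a label that starts at zero and may later turn to one. Some of the recent zeros are false, which is known to bias conversion models (Chapelle, 2014; Ktena et al., 2019).

Vernade et al. (2020) built a linear bandit algorithm on such a log. OTFLinUCB runs least squares on the current labels and ignores conversions that take more than $m$ rounds. It also adds to the confidence radius a term that measures the influence of the last $m$ actions. Its regret is $\tilde O((d\sqrt T+md)/\tau_m)$, where $\tau_m$ is the probability that a delay fits in the window.

Deleting the added term leaves ordinary LinUCB, run on the log as it stands. How much regret does that cost? One might expect little, since at most $m$ labels are pending at any time and each is soon corrected. For multi-armed bandits this is right. Least squares extrapolates, however, and a few false zeros on one action can hide a different action for much longer than the delay.

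**Contributions.** We bound the regret of the uncorrected algorithm from above and below for every delay distribution (Section 5). The upper bound is independent of the length of the window, and improves on the guarantee of OTFLinUCB when the window is long. For fixed action sets we show that the price depends also on how early the *first* conversions arrive, and we find its exponent (Section 6). For $d=2$ and $T=m^2$, where OTFLinUCB has regret $\tilde O(m)$, the worst-case regret without the correction is as follows, up to logarithms.

| Delay | Multi-armed | Fixed action set | Changing action sets |
|---|---|---|---|
| Constant $m$ | $m$ | $m^{3/2}$ | $m^2$ |
| Geometric or uniform with mean $m/2$ | $m$ | $m^{5/3}$ | $m^2$ |

We then show that OTFLinTS pays the quadratic price despite its correction (Section 7).

## 2. Learning Setting with Pending Conversions

**Notation.** We write $\|x\|_M^2=x^\top Mx$. Sequences are indexed by $k\ge1$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

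**Learning setting.** We use the model of Vernade et al. (2020), with $d\ge2$, $T\ge2$ and an unknown $\theta\in\mathbb R^d$ with $\|\theta\|_2\le1$. In round $t\le T$:

1. The learner is shown a finite set $\mathcal A_t$ of actions, each with $\|a\|_2\le1$ and $\langle a,\theta\rangle\in[0,1]$, and chooses $A_t\in\mathcal A_t$.
2. A Bernoulli reward $X_t$ with mean $p_t=\langle A_t,\theta\rangle$ is drawn. Independently, a delay $D_t\in\{0,1,\dots\}$ is drawn from an unknown distribution $\mathcal D$.
3. If $X_t=1$, this is reported at the end of round $t+D_t$. Otherwise nothing is reported.

Conversions slower than a window $m\le T$ are ignored, so $m=T$ means no window. At the start of round $t$, round $s<t$ has the label $Y_{s,t}=X_s\mathbf 1\{D_s<t-s,\ D_s\le m\}$. The regret is
$$R_T=\sum_{t\le T}\max_{a\in\mathcal A_t}\langle a-A_t,\theta\rangle .$$

Fix a confidence level $\delta\in(0,1)$. We say that the worst-case regret over a class is $\tilde\Theta(x)$ if the regret is $\tilde O(x)$ on every instance of the class and $\tilde\Omega(x)$ on some instance, each with probability at least $1-\delta$.

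**A trimmed mean delay.** For $D\sim\mathcal D$ let
$$\tau_m=\mathbb P(D\le m)>0,\qquad g_m(k)=\mathbb P(k\le D\le m),\qquad F(k)=\tau_m-g_m(k).$$
Thus $F(k)$ is the probability that a conversion is visible $k$ rounds later. Let $\mu_m=\|g_m\|_1=\mathbb E[D\mathbf 1\{D\le m\}]$. Our bounds depend on
$$\Gamma_m(r)=\min\{\|u\|_1:\ \|g_m-u\|_2\le r\}.\tag{1}$$
The minimiser has the form $(g_m-\nu)_+$, so $\Gamma_m(r)$ is what remains of $\mu_m$ after the slowest delays, of total probability $\nu$, are discarded. It is zero exactly when $\|g_m\|_2\le r$. By Cauchy–Schwarz, for every $j$,
$$\sum_{k\le j}g_m(k)-r\sqrt j\ \le\ \Gamma_m(r)\ \le\ \mu_m.\tag{2}$$

## 3. Concentration for Least Squares with False Zeros

Let
$$V_t=I+\sum_{s<t}A_sA_s^\top,\qquad\hat\theta_t=V_t^{-1}\sum_{s<t}Y_{s,t}A_s .$$
Put $\Lambda_t=d\log(1+t/d)$ and $f_t=1+\sqrt{2\log(1/\delta)+\Lambda_t}$, and write $\Lambda=\Lambda_T$ and $f=f_T$.

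We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemmas 10–11). Suppose that the $A_s$ are predictable and the $\eta_s$ are martingale differences, each conditionally confined to an interval of length one. Then with probability at least $1-\delta'$,
$$\Big\|\sum_{s<t}\eta_sA_s\Big\|^2_{V_t^{-1}}\le\tfrac14\big(2\log(1/\delta')+\Lambda_t\big).\tag{3}$$
Moreover, for any sequence of actions,
$$\sum_{s\le t}\|A_s\|^2_{V_s^{-1}}\le2\Lambda_t.\tag{4}$$
We also use that, for any real numbers $c_s$,
$$\Big\|\sum_{s<t}c_sA_s\Big\|_{V_t^{-1}}\le\|c\|_2.\tag{5}$$
This holds because $\sum_sc_s\langle A_s,x\rangle\le\|c\|_2\|x\|_{V_t}$ for all $x$ (see Zanette et al., 2020).

The next lemma isolates the bias of $\hat\theta_t$ relative to any multiple $\phi\theta$ of the parameter. Define
$$b_t(\phi)=V_t^{-1}\sum_{s<t}\big(\phi-F(t-s)\big)p_sA_s .$$

**Lemma 1.** *For any learner, the following event $\mathcal E$ has probability at least $1-\delta$: for all $t\le T$ and $\phi\in[0,1]$,*
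$$\|\hat\theta_t-\phi\theta+b_t(\phi)\|_{V_t}\le f .$$

*Proof.* Fix $t$ and let $\eta_s=Y_{s,t}-F(t-s)p_s$. These are martingale differences for the filtration that reveals $(X_s,D_s)$ right after $A_s$. Since $\sum_{s<t}p_sA_s=(V_t-I)\theta$,
$$V_t\big(\hat\theta_t-\phi\theta+b_t(\phi)\big)=\sum_{s<t}\eta_sA_s-\phi\theta .$$
The last term has $V_t^{-1}$-norm at most one. Apply (3) with $\delta'=\delta/T$, use $\log T\le\Lambda$, and take a union bound over $t$. ∎

## 4. Algorithm

*Plain LinUCB* with width $\beta$ plays, with ties broken arbitrarily,
$$A_t\in\arg\max_{a\in\mathcal A_t}U_t(a),\qquad U_t(a)=\langle a,\hat\theta_t\rangle+\beta\|a\|_{V_t^{-1}} .$$
The default width is $\beta=2f$, which uses no information about the delays. OTFLinUCB, with regularisation parameter one, is the same rule with width $2f_t+\sum_{s=t-m}^{t-1}\|A_s\|_{V_t^{-1}}$.

On $\mathcal E$, the inequality $U_t(a)\le U_t(A_t)$ and the triangle inequality give, for all $a\in\mathcal A_t$ and $\phi\in[0,1]$,
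$$\langle a-A_t,\ \phi\theta-b_t(\phi)\rangle\le(\beta+f)\|a-A_t\|_{V_t^{-1}}.\tag{6}$$

## 5. Regret Analysis

Plain LinUCB is not always optimistic. The upper bound counts the rounds in which optimism can fail.

**Theorem 2.** *Let $\beta\ge2f$. On $\mathcal E$, plain LinUCB satisfies*
$$R_T\le\frac{2\beta}{\tau_m}\sqrt{2T\Lambda}+\frac{32\Lambda}{\beta^2}\,\Gamma_m(\beta/4)^2 .$$

*Proof.* Let $u$ attain (1) with $r=\beta/4$, and set $q_t=\sum_{s<t}|u(t-s)|\,\|A_s\|_{V_s^{-1}}$. The weights in $b_t(\tau_m)$ are $g_m=(g_m-u)+u$. Bound the first part by (5), and the second by the triangle inequality and $V_s\preceq V_t$. This gives the first inequality below. Young's convolution inequality and (4) give the second:
$$\|b_t(\tau_m)\|_{V_t}\le\frac\beta4+q_t,\qquad\sum_{t\le T}q_t^2\le2\Lambda\,\Gamma_m(\beta/4)^2.\tag{7}$$

Call round $t$ *bad* if $q_t>\beta/4$. By (7) there are at most $32\Lambda\Gamma_m(\beta/4)^2/\beta^2$ bad rounds, and each costs at most one.

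In any other round, $\|\hat\theta_t-\tau_m\theta\|_{V_t}\le f+\beta/2\le\beta$. Hence for every $a\in\mathcal A_t$,
$$\tau_m\langle a,\theta\rangle\le U_t(a)\le U_t(A_t)\le\tau_m\langle A_t,\theta\rangle+2\beta\|A_t\|_{V_t^{-1}} .$$
Sum over these rounds using Cauchy–Schwarz and (4). ∎

**Remark 1.** For $\beta=2f$, the first term equals the leading term in the bound of Vernade et al. (2020, Theorem 2). Their second term is $4m\Lambda/\tau_m$, while ours is at most $8\mu_m^2\le8(\mathbb ED)^2$. Ours is smaller when the window is long, and it remains useful with no window.

**Lower bound.** The square is real. To see why, consider a long run of the action $(1,0)$ followed by a run of $(1,T^{-1/2})$. The information about the second coordinate stays of order one, while $m$ false zeros lower its estimate by about $m/\sqrt T$. An action with a large second coordinate is then rejected throughout, unless $T\gtrsim m^2/\beta^2$. Appendix A extends this to every distribution and dimension.

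**Theorem 3.** *Let $T\ge40d$, $\beta\ge f$ and $m'=\min\{m,\lfloor T/10\rfloor\}$. For every $\mathcal D$ there is an instance, with action sets chosen in advance, such that on $\mathcal E$ plain LinUCB has*
$$R_T\ge c\,\min\Big\{T,\ \frac{\beta\sqrt{dT}}{\tau_m}+\frac d{\beta^2}\,\Gamma_{m'}(64\beta)^2\Big\},$$
*where $c>0$ is a universal constant.*

For $m\le T/10$, the two theorems differ only by a factor $O(\log(1+T/d))$ and by the constant in the argument of $\Gamma_m$.

## 6. Fixed Action Sets

With a fixed action set, delays also help in one respect: until conversions start to arrive, the algorithm explores every direction. The length of this *blind period* is
$$t_0=\max\{t\le T:\ F(t)\sqrt t\le\beta/4\}.$$
It is at least one when $\beta\ge2f$, because $f\ge2$.

**Theorem 4.** *Let $\beta\ge2f$ and $\mathcal A_t=\mathcal A$ for all $t$. On $\mathcal E$, plain LinUCB satisfies*
$$R_T\le\frac{2\beta}{\tau_m}\sqrt{2T\Lambda}+t_0+\frac{1280\,\Lambda^{3/2}}{\tau_m\beta}\cdot\frac{\Gamma_m(\beta/4)^2}{\sqrt{t_0}} .$$
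*If $\mathcal A=\{e_1,\dots,e_d\}$, the last two terms can be replaced by $\mu_m\log(1+T)/\tau_m$.*

*Proof.* For $s\le t_0$, Lemma 1 with $\phi=0$ and (5) give $\|\hat\theta_s\|_{V_s}\le f+F(s)\sqrt s\le3\beta/4$. So for $a\in\mathcal A$,
$$\tfrac\beta4\|a\|_{V_s^{-1}}\le U_s(a)\le U_s(A_s)\le\tfrac{7\beta}4\|A_s\|_{V_s^{-1}} .$$
Square, average over $s\le t_0$, and apply (4) to obtain
$$\|a\|^2_{V_t^{-1}}\le98\Lambda_{t_0}/t_0\qquad\text{for all }a\in\mathcal A,\ t\ge t_0.\tag{8}$$

In a bad round $t>t_0$, (6), (7) and (8) bound $\tau_m$ times the regret by
$$\big(\tfrac74\beta+q_t\big)\cdot20\sqrt{\Lambda/t_0}\ \le\ 160\,q_t\sqrt{\Lambda/t_0}\ \le\ \frac{640\,q_t^2}{\beta}\sqrt{\Lambda/t_0}.$$
Sum this using (7). The first $t_0$ rounds cost at most $t_0$, and the remaining rounds are handled as in Theorem 2.

For the standard basis, $b_t(\tau_m)$ has nonnegative coordinates. Let $a^*$ be the best arm. Lemma 1 and $U_t(a^*)\le U_t(A_t)$ give
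$$\tau_m\langle a^*-A_t,\theta\rangle\le2\beta\|A_t\|_{V_t^{-1}}+\langle a^*,b_t(\tau_m)\rangle .$$
The $j$-th play of $a^*$ contributes at most $\mu_m/(j+1)$ to the sum over $t$ of the last term. Summing over $j$ finishes the proof. ∎

**Lower bound.** The ratio $\Gamma_m^2/\sqrt{t_0}$ is the right order for a broad family of delays. Say that $\mathcal D$ has *onset exponent* $\gamma\in(0,\infty)$, with constant $C_0$, if
$$C_0^{-1}(k/m)^\gamma\le F(k)\le C_0(k/m)^\gamma\qquad\text{for }1\le k\le m .$$
The constant delay $D=m$ is given onset exponent $\infty$.

**Theorem 5.** *Fix $\gamma\in(0,\infty]$, $C_0$ and $\delta$. Let $d=2$, let $m$ be sufficiently large, and let $T\ge m^2$ and $\beta=2f$. If $\mathcal D$ has onset exponent $\gamma$, the worst-case regret of plain LinUCB over fixed action sets is*
$$\tilde\Theta\Big(\sqrt T+m^{\,2-\frac{\gamma}{2\gamma+1}}\Big),$$
*where the exponent is $3/2$ for $\gamma=\infty$. Four actions suffice for the lower bound.*

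The proof is in Appendix B. The instance has a poor arm $a_0$, two almost identical arms $a_1,a_2$, and a best arm $a_3$ that lies further along nearly the same direction as $a_2-a_1$. Exploration stops after about $t_0$ rounds. For some time afterwards the labels of $a_0$ are more complete than those of $a_1$, which tilts the regression away from $a_3$.

When this effect fades, the learner sees a positive slope along $a_2-a_1$ and tries $a_2$. The false zeros of $a_2$ then push the estimated slope back down. This feedback holds the estimate at the point where $a_1$ and $a_2$ are tied, and $a_3$ is placed so that it loses at that point.

## 7. Thompson Sampling

OTFLinTS (Vernade et al., 2020, Algorithm 2) acts greedily on a sample $\tilde\theta_t\sim\mathcal N(\hat\theta_t,\sigma_t^2V_t^{-1})$, where
$$\sigma_t^2=1+\frac{\pi_t}{f_t},\qquad\pi_t=\sum_{s=t-m}^{t-1}\|A_s\|_{V_s^{-1}} .$$
Its authors describe this tuning as heuristic and ask whether it has a regret guarantee. The bias can be of order $\pi_t$, whereas the standard deviation grows only like $\sqrt{\pi_t}$. For this reason the instance of Theorem 3 also traps OTFLinTS.

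**Theorem 6.** *There is a universal $c>0$ such that the following holds. Let $d=2$, $T\ge\max\{80,10m\}$ and $T\log^2(T/\delta)\le c\,\mu_m^4/m^2$. Then on some instance with at most two actions per round, OTFLinTS has $R_T\ge T/80$ with probability at least $1-2\delta$. The same is true for every tuning with $\sigma_t^2\le f+\pi_t$.*

The proof is in Appendix A. When $\mu_m\asymp m$, the regret is linear at a horizon of order $m^2/\log^2m$, where OTFLinUCB has regret $\tilde O(m)$. So OTFLinTS satisfies no bound of the form $\tilde O(\sqrt T+m^{2-\varepsilon})$ with $\varepsilon>0$, even in the plane.

## 8. Related Work

Earlier analyses of bandits with censored conversions correct for the pending labels. Vernade et al. (2017) reweight the counts using a known delay distribution. Vernade et al. (2020) widen the confidence set, and Verma et al. (2022) carry that approach to Gaussian processes. Manegueu et al. (2020) add a bias bonus in multi-armed bandits with arm-dependent heavy-tailed delays. The tail index $1/2$ is a threshold in their work too, but their regret remains sublinear below it. Imputing a constant for pending outcomes is also the "constant liar" heuristic of Ginsbourger et al. (2010). We know of no earlier tight bounds for the uncorrected linear algorithm.

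If zero rewards are reported as well, pending rounds can be left out of the regression. Optimism then pays $\tilde O(d^{3/2}\mathbb ED)$ for subexponential delays (Howson et al., 2023). On a fixed action set, elimination pays $O(\mathbb ED)$ (Schlisselberg et al., 2026). Lancewicki et al. (2021) show that UCB can pay the delay once per arm. All these costs are linear in the delay.

The closest precursor of Theorem 3 is an example of Lattimore et al. (2020, Appendix E). There, misspecified rewards make LinUCB prefer the zero action to a good one, and we borrow that device. In our setting the model is well specified and the label errors are temporary, with a profile dictated by $\mathcal D$. Hamidi and Bayati (2020) show that linear Thompson sampling without inflation can fail in high dimension, with no delays. Theorem 6 is a different failure, which is caused by the delays and occurs in dimension two.

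## 9. Examples

Here $\delta$ is fixed and $\beta=2f$ unless stated otherwise.

**Light-tailed delays.** Consider the constant delay $m$, the uniform distribution on $\{0,\dots,m\}$, and the geometric distribution with mean $m/2$, all with window $m$. Each has $\tau_m\asymp1$ and $\mu_m\asymp m$. Suppose $C\beta^2\le m\le T/10$ for a large constant $C$. By (2) and Theorems 2 and 3, the worst-case regret with changing action sets is
$$\tilde\Theta\big(\min\{T,\ d\sqrt T+m^2\}\big).$$

The onset exponents are $\infty$, $1$ and $1$, so Theorems 4 and 5 give the rest of the table in Section 1. The uniform delay is never longer than the constant one, yet its price on fixed action sets is $m^{5/3}$ rather than $m^{3/2}$.

Tuning the width does not replace the correction. For $d=2$ and $T=m^2$, Theorem 3 gives regret $\Omega(m^2/\beta^2)$ when $f\le\beta\le m^{1/3}$, and $\Omega(m^{4/3})$ when $\beta\ge m^{1/3}$. Theorem 2 matches this at $\beta=m^{1/3}$. The best constant width $\beta\ge f$ therefore has worst-case regret $\tilde\Theta(m^{4/3})$, against $\tilde O(m)$ for OTFLinUCB.

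**Heavy-tailed delays.** Fix $d$ and a distribution with $\mathbb P(D\ge k)\asymp k^{-\alpha}$, and use no window.

If $\alpha>1/2$, then $\|g_T\|_2$ stays bounded while $\beta\to\infty$. Hence $\Gamma_T(\beta/4)=0$ for large $T$, and Theorem 2 gives $R_T=O(d\sqrt T\log T)$ with no delay term. This includes delays with infinite mean.

If $\alpha<1/2$, there is a constant $c>0$ with $g_{m'}(k)\ge cT^{-\alpha}$ for $k\le cT$. By (2), $\Gamma_{m'}(64\beta)\gtrsim T^{1-\alpha}$. Theorem 3 then gives worst-case regret $\Omega(T)$. For multi-armed bandits with the same delays, Theorem 4 gives $\tilde O(T^{1-\alpha})$.

## 10. Discussion

The correction in OTFLinUCB is unnecessary when the tail of the delay is small in $\ell_2$ compared with the confidence width. Otherwise, dropping it can square the price of delay.

**Scope.** Our lower bounds concern particular algorithms, and the instances depend on $T$, $\beta$ and $\mathcal D$. The logarithmic factors in Theorem 5 are large and have not been optimised. We have not run experiments.

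**Other delays on fixed action sets.** Theorem 4 holds for every distribution, but we prove it tight only in the plane and for delays with an onset exponent. We do not know whether a fixed action set can force linear regret for every $\alpha<1/2$.

**Thompson sampling.** Theorem 6 does not apply when the standard deviation, rather than the variance, is of order $f+\pi_t$. That tuning remains the natural candidate for a frequentist guarantee.

## Appendix A. Proofs of Theorems 3 and 6

In both appendices we work on $\mathcal E$ and write $\tau=\tau_m$ and $\mu=\mu_m$. For Theorem 3 we give one instance for each term of the sum. The worse of the two proves the theorem.

**The first term.** Let $\mathcal A_t=\{e_1,\dots,e_d\}$ and $\theta=\Delta e_1$, where $\Delta=\min\{1,\beta\sqrt{(d-1)/T}/\tau\}$. Suppose that the suboptimal arms are played fewer than $T/40$ times in total. Then one of them has index at least $\beta\sqrt{20(d-1)/T}$ in every round. At the last play of $e_1$, however, Lemma 1 gives
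$$U_t(e_1)\le\tau\Delta+2\beta\sqrt{2/T}<\beta\sqrt{20(d-1)/T},$$
a contradiction. Hence $R_T\ge\Delta T/40$.

**A change of scale.** From here on we list actions of norm at most $2$ and a parameter of norm at most $1/2$, and we take $V_t=4I+\sum_{s<t}A_sA_s^\top$. Halving the actions and doubling the parameter gives a valid instance with the same means, indices and norms $\|a\|_{V_t^{-1}}$. Lemma 1, (6) and (8) apply unchanged.

**The second term.** Let $r=64\beta$, $g=g_{m'}$, $\Gamma=\Gamma_{m'}(r)$ and $P=\lfloor T/10\rfloor\ge4d$. We may assume $\Gamma>0$, so that $\|g\|_2>r$. Note that $\beta\ge f\ge\sqrt d$.

Choose $\nu\in(0,1]$ with $\|\min(g,\nu)\|_2=r$, and let $h=\min(g,\nu)/\nu$. This sequence is nonincreasing, takes values in $[0,1]$ and vanishes beyond $P$. It satisfies $\|h\|_2=r/\nu\ge\sqrt d$ and
$$\langle g,h\rangle=\|(g-\nu)_+\|_1+r\|h\|_2\ge\Gamma+r\|h\|_2 .$$
Set
$$J=\min\big\{\lceil\Gamma^2/r^2\rceil,\ \lfloor P/(d-1)\rfloor\big\},\qquad Z=\|h\|_2+\sqrt{J-1},$$
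so that $\langle g,h\rangle\ge rZ$.

For $1\le j\le d-1$ let $N_j=4P+(j-1)J$, and define $x_i\in\mathbb R^{d-1}$ by
$$Z\,x_{ij}=\begin{cases}h(2(N_j-i)+1)&i\le N_j,\\ 1&N_j<i<N_j+J,\\ 0&i\ge N_j+J.\end{cases}$$
Then $\|x_i\|_2\le1$ and $\sum_ix_{ij}^2\le1$.

Let $\theta=e_1/2$. Round $2i-1$ offers only the action $(1,x_i)$. Every even round offers the zero action. If $N_j\le N<N_j+J$ for some $j$, then round $2N$ is a *test round* and also offers
$$a^*=\frac{a'}2+\frac{a''}{4\sqrt d},\qquad a'=(1,\bar x),\qquad a''=(0,We_j),$$
where
$$\bar x=\frac1{N+4}\sum_{i\le N}x_i,\qquad W=4I+\sum_{i\le N}x_ix_i^\top-(N+4)\bar x\bar x^\top .$$
We have $4I\preceq W\preceq(d+3)I$ and $W_{jj}\le5$. So $\|a''\|_2^2\le5(d+3)$ and $\|a^*\|_2\le2$. The mean reward of $a^*$ is $1/4$.

We show by induction that the zero action is played in every test round. Consider test round $2N$, and write $V=V_{2N}$ and $b=b_{2N}(\tau)$. By induction only odd rounds contribute to $V$, so
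$$a'=\frac{Ve_1}{N+4},\qquad a''=V\,(-\bar x_j,e_j).$$
It follows that $\|a'\|^2_{V^{-1}}=1/(N+4)\le1/(16d)$ and $\|a''\|^2_{V^{-1}}=W_{jj}\le5$. Hence $4\sqrt d\,\|a^*\|_{V^{-1}}\le3$. It also follows that $\langle a',b\rangle\ge0$ and
$$\langle a'',b\rangle=\frac12\sum_{i\le N}(u_i+u'_i)(x_{ij}-\bar x_j),$$
where $u_i=g(2(N-i)+1)$ and $u'_i=(g_m-g)(2(N-i)+1)$.

The sequences $u_i$, $u'_i$ and $x_{ij}$ are nonnegative and nondecreasing in $i\le N$. For $u'_i$ this holds because $(g_m-g)(k)=\mathbb P(\max\{k,m'+1\}\le D\le m)$. Chebyshev's sum inequality therefore gives $\sum_iu'_i(x_{ij}-\bar x_j)\ge0$.

Both $u_i$ and $x_{ij}$ vanish outside the last $2P\le N/2$ indices. Chebyshev's inequality on those indices gives $\sum_iu_ix_{ij}\ge2\bar x_j\sum_iu_i$. Finally, $Zx_{ij}\ge h(2(N-i)+1)$, and the product $gh$ is nonincreasing. Thus
$$\langle a'',b\rangle\ge\frac14\sum_iu_ix_{ij}\ge\frac1{4Z}\sum_{k\text{ odd}}g(k)h(k)\ge\frac{\langle g,h\rangle}{8Z}\ge8\beta .$$

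By Lemma 1, $U_{2N}(a^*)\le\frac14-\langle a^*,b\rangle+2\beta\|a^*\|_{V^{-1}}$. Therefore
$$4\sqrt d\;U_{2N}(a^*)\le\sqrt d-8\beta+6\beta<0,\tag{9}$$
and the zero action is played. There are $(d-1)J$ test rounds, so
$$R_T\ge\tfrac14(d-1)J\ge\tfrac14\min\{(d-1)\Gamma^2/r^2,\ P/2\}.$$
This proves Theorem 3. ∎

**Proof of Theorem 6.** Here $P\ge m$, so $m'=m$. Use the last instance with $d=2$ and $\beta=\mu/(128\sqrt P)$. If $c$ is small enough, then
$$\beta\ge258\,(m/\mu)\log(T/\delta)\ge f .$$
By (2), $\Gamma\ge\mu-r\sqrt m\ge r\sqrt P$. Hence $J=P$ and $Z\ge\sqrt P$.

Consider a test round $t$, and suppose that the zero action was played in all earlier even rounds. Each of the last $m$ actions is either zero or of the form $(1,x_i)$ with $i\ge3P$. In the second case, with $\bar x$ and $W$ computed from $x_1,\dots,x_{i-1}$,
$$\|A_s\|^2_{V_s^{-1}}=\frac1{i+3}+\frac{(x_i-\bar x)^2}W\le\frac1{3P}+\frac1{4Z^2}\le\frac1P .$$
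So $\sigma_t^2\le f+m/\sqrt P\le129\beta m/\mu$, which gives $2\sigma_t^2\log(T/\delta)\le\beta^2$.

Write $\langle a^*,\tilde\theta_t\rangle=\langle a^*,\hat\theta_t\rangle+\xi_t\sigma_t\|a^*\|_{V_t^{-1}}$, where $\xi_t$ is conditionally standard normal. With probability at least $1-\delta$, we have $\xi_t\le\sqrt{2\log(T/\delta)}$ in all test rounds. On this event and $\mathcal E$, (9) gives $\langle a^*,\tilde\theta_t\rangle\le U_t(a^*)<0$. By induction the zero action is played in every test round, and $R_T\ge P/4\ge T/80$. ∎

## Appendix B. Proof of Theorem 5

The first instance of Appendix A has a fixed action set and gives regret $\Omega(\sqrt T)$. For $T>m^4$, Theorem 2 matches this. So assume $m^2\le T\le m^4$, in which case $\beta\asymp\sqrt{\log m}$.

Asymptotic notation below refers to $m\to\infty$. It is uniform over rounds, with constants that depend only on $\gamma$, $C_0$ and $\delta$. We write $x\gg y$ for $x/y\to\infty$. The onset condition gives
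$$\tau\asymp1,\qquad\mu\asymp m,\qquad t_0\asymp m(\beta^2/m)^{1/(2\gamma+1)},\qquad t_0\le m.$$
The upper bound now follows from Theorem 4. It remains to force regret $\tilde\Omega(m^2/\sqrt{t_0})$.

**Parameters.** Let
$$L=(\log m)^{2+1/\gamma},\quad M=\frac{t_0}{\log m},\quad w=\frac\beta{\sqrt M},\quad\Delta=Lw,\quad\ell=L^{-4},\quad\epsilon=\frac{L^3\Delta M}m,$$
$$t_1=\lceil L^2M\rceil,\quad t_2=\lceil L^3M\rceil,\quad t_3=\Big\lceil\frac m{L\Delta}\Big\rceil,\quad t_4=\Big\lceil\frac{m^2}{L^{12}\beta^2}\Big\rceil .$$
Each of $\Delta$, $\epsilon$, $t_2/t_3$, $m/t_3$ and $t_3/t_4$ is $O(m^{-c})$ for some $c>0$, and so is smaller than any fixed power of $1/L$. Also $\ell t_2=o(M)$ and $\epsilon^2t_4\asymp L^{-4}M$.

There is a constant $c_0\in(0,1]$ such that for all $t\ge LM$,
$$F(t)\gg w,\qquad F(\lfloor t/2\rfloor)\ge c_0F(t),\qquad\sum_{k\le t}\big(F(t)-F(k)\big)\asymp F(t)\min\{t,m\}.\tag{10}$$
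For $\gamma=\infty$ this is immediate, since $LM=m\log m$. For finite $\gamma$ we have $F(k)\asymp(\min\{k,m\}/m)^\gamma$. This gives the second claim, and it gives $F(t)\gtrsim(\log m)^{\gamma+1/2}w$. It also gives $F(k)\le F(t)/2$ for $k\le c\min\{t,m\}$ with $c$ a small constant. The third claim follows, because the summand vanishes for $k>m$.

**The instance.** We keep the change of scale from Appendix A. Let $\kappa=c_0/1024$, $v=(\kappa,1)$ and $v'=(\kappa-\Delta,1)$, and set
$$a_0=(0,-1),\quad a_1=(1,0),\quad a_2=a_1+\epsilon v,\quad a_3=a_1+\ell v',\quad\theta=\tfrac14(1,\,2\Delta-\kappa).$$
Then $\langle v,\theta\rangle=\Delta/2$ and $\langle v',\theta\rangle=\Delta/4$. The four means are
$$\frac{\kappa-2\Delta}4,\qquad\frac14,\qquad\frac14+\frac{\epsilon\Delta}2,\qquad\frac14+\frac{\ell\Delta}4 .$$
So $a_3$ is optimal, and every other arm has gap at least $\ell\Delta/8$.

We prove the following by induction on $t\le t_4$:

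- (i) $A_t\ne a_0$ if $t\ge t_1$;
- (ii) $A_t\ne a_2$ if $t_2\le t\le t_3$;
- (iii) $A_t\ne a_3$ if $t\ge t_2$.

Claim (iii) proves the theorem, since it gives
$$R_T\ge(t_4-t_2)\frac{\ell\Delta}8\gtrsim\frac{m^2}{L^{15}\beta\sqrt{t_0}} .$$

**Two tools.** Applying (8) to $a_0$ and $a_1$ gives $\operatorname{tr}V_s^{-1}=O(1/M)$ for $s\ge t_0$. For such $s$, (6) becomes
$$\langle a-A_s,\ \phi\theta-b_s(\phi)\rangle\le O(w)\,\|a-A_s\|_2.\tag{11}$$

Next, let $n_s=(V_s)_{11}$, $r_s=(V_s)_{12}/n_s$ and $W_s=(V_s)_{22}-n_sr_s^2$. If $x=V_s^{-1}y$, then
$$x_2=\frac{y_2-r_sy_1}{W_s},\qquad x_1=\frac{y_1}{n_s}-r_sx_2.\tag{12}$$
For $s\ge t_0$ we have $0\le r_s\le\ell$, $M\lesssim n_s\le2s$ and $W_s\gtrsim M$. In addition, $W_s$ is at least the number of plays of $a_0$ before round $s$, and $n_s$ is at least the number of other plays.

**Step 1: claim (i) for $t\le t_3$.** Suppose that $A_s=a_0$ for some $s\in[LM,t]$. Let $y=\sum_{u<s}F(s-u)p_uA_u$, so that $x=V_s^{-1}y=-b_s(0)$. By induction, $a_2$ and $a_3$ have been played at most $t_2$ times in total. Hence
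$$|y_2|\le F(s)\big(\kappa W_s/4+\ell t_2\big),\qquad0\le r_sy_1\le2\ell t_2F(s),$$
and (12) gives $|x_2|\le\kappa F(s)$.

Let $s'=\lceil s/2\rceil$. Keeping only the rounds before $s'$ and using (10) gives $y_1\ge c_0F(s)n_{s'}/8$. On the other hand, (11) with $a=a_1$ and $\phi=0$ gives $x_1+x_2\le O(w)$. By (10) and (12), this implies $y_1/n_s\le2\kappa F(s)$. Therefore
$$n_{s'}\le n_s/64\le s/32 .$$
So at most $s/32$ rounds before $s'$ used an arm other than $a_0$. In particular, $a_0$ was played in some round $u\in[s/4,s/2)$, and this round satisfies $n_u/u\le\frac1{16}\,n_s/s$.

Now suppose that $A_t=a_0$ with $t\ge t_1$, and repeat this argument starting from $s=t$. After some number $j$ of repetitions we reach a round $u\in[LM/4,LM)$, and $4^j\ge t/u\ge L$. Then $n_u/u\le2\cdot16^{-j}\le2/L^2$. But $u\ge t_0$, so $n_u/u\gtrsim M/(LM)=1/L$. This is a contradiction.

**Step 2: claims (ii) and (iii) for $t_2\le t\le t_3$.** Take $\phi=F(t-t_1)$, and let
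$$\omega_s=\phi-F(t-s),\qquad y=\sum_{s<t}\omega_sp_sA_s,\qquad b=b_t(\phi)=V_t^{-1}y,\qquad Q=F(t)\min\{t,m\}.$$
For $s\ge t_1$ the weights $\omega_s$ are nonnegative, and by (10) their sum is $\asymp Q$. None of these rounds uses $a_0$.

For $s<t_1$ we have $-2Q/t\le\omega_s\le0$. Indeed, if $t>2m$, then $t-t_1>m$ and $\omega_s=0$. If $t\le2m$, then $|\omega_s|\le F(t)\le2Q/t$.

Since $t_1=o(t)$, it follows that $y_1\asymp Q$. The plays of $a_0$ contribute nonnegatively to $y_2$, and so do all rounds $s\ge t_1$. Hence $y_2\ge-2\ell t_1Q/t$. We also have $n_t\asymp t$ and $r_t=O(\ell t_2/t)$. By (12),
$$b_2\ge-O(\ell t_2/M)\,Q/t=-o(Q/t).$$
For $\tilde v\in\{v,v'\}$, therefore,
$$\langle\tilde v,b\rangle=\tilde v_1\frac{y_1}{n_t}+(1-\tilde v_1r_t)\,b_2\ \gtrsim\ \frac Qt=F(t)\min\{1,m/t\}\ \gg\ F(t)\Delta+w .$$
The last comparison uses (10) when $t\le m$. When $t>m$ it uses $F(t)=\tau$ and $m/t\gtrsim L\Delta$.

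If $A_t$ were $a_2$ or $a_3$, then (11) with $a=a_1$ would give $\langle\tilde v,b\rangle\le F(t)\Delta+O(w)$ for the corresponding $\tilde v$. So neither arm is played.

**Step 3: the bias for $t_3<t\le t_4$.** From now on $\phi=\tau$ and $b_s=b_s(\tau)$. For $t_3-m\le s\le t$, define
$$K_s=\frac1\mu\sum_{k=1}^mg_m(k)\mathbf 1\{A_{s-k}=a_2\},\qquad\rho_s=\frac1s\,\#\{u:\ t_3<u<s,\ A_u=a_2\}.$$
These measure the share of $a_2$ among the pending rounds and among all rounds. By induction, only $a_1$ and $a_2$ were played in $[t_2,t)$, and this interval contains the $m$ rounds before $s$.

Let $S=(V_{t_2})_{12}$ and $H=(V_{t_2})_{22}$. Then $0\le S\le2\ell t_2=o(M)$ and $M\lesssim H\lesssim L^2M$. Put $y=V_sb_s$. Each of the following holds up to a factor $1+O(L^{-4})$:
$$y_1\approx\frac\mu4,\qquad y_2\approx\frac{\mu\epsilon K_s}4,\qquad n_s\approx s,\qquad r_s\approx\frac Ss+\epsilon\rho_s,\qquad W_s\approx H .$$
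The last one uses $|W_s-H|=O(\epsilon^2s+S^2/s)=O(L^{-4}M)$.

Set $G=\mu\epsilon/(4H)$ and $B=\mu(\kappa-S/H)/4$. These do not depend on $s$, and they satisfy $L\Delta\lesssim G\lesssim L^3\Delta$ and $0\le B\le m$. Substitute the approximations into (12). Every resulting term is $O(G+m/s)=O(L^3\Delta)$, so the total error is $O(\Delta/L)$. We obtain $\|b_s\|_2=o(1)$ and
$$z_s:=\langle v,b_s\rangle=\frac Bs+G\,(K_s-\rho_s)+o(\Delta).\tag{13}$$

Since $\|b_t\|_2=o(1)$ and $\tau\langle a_1-a_0,\theta\rangle\asymp1$, (11) rules out $A_t=a_0$. This proves (i).

We have $w=o(\Delta)$ and $\langle v',b_s\rangle=z_s+o(\Delta)$. Comparing $a_2$ with $a_1$, $a_1$ with $a_2$, and $a_3$ with $a_1$ in (11) gives
$$\begin{aligned}A_s=a_2\ &\Longrightarrow\ z_s\le\tau\Delta/2+o(\Delta),\\ A_s=a_1\ &\Longrightarrow\ z_s\ge\tau\Delta/2-o(\Delta),\\ A_s=a_3\ &\Longrightarrow\ z_s\le\tau\Delta/4+o(\Delta).\end{aligned}\tag{14}$$
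Because $g_m$ is nonincreasing and at most one, we also have
$$-\frac{\mathbf 1\{A_s\ne a_2\}}\mu\le K_{s+1}-K_s\le\frac{\mathbf 1\{A_s=a_2\}}\mu.\tag{15}$$

**Step 4: the share of $a_2$ stays small.** By (13) and (14), $A_s=a_2$ implies $G(K_s-\rho_s)\le\Delta$. Thus it implies $K_s\le\rho_s+\eta$, where $\eta=C/L$ for a suitable constant $C$. We show by induction on $s\in(t_3,t]$ that
$$\rho_s\le4\eta\log s,\qquad K_s\le4\eta\log s+2\eta .$$

If $a_2$ was not played in $(t_3,s)$, then $K_s=0$. Otherwise let $u<s$ be its last play. By (15), $K_s\le K_u+1/\mu\le\rho_u+2\eta$, which gives the second inequality.

Each play of $a_2$ in $(t_3,s-m)$ contributes exactly one to $\sum_{t_3<u<s}K_u$. Since $m=o(\eta s)$,
$$s\rho_s\le m+\sum_{t_3<u<s}K_u\le m+2\eta s+4\eta(s\log s-s+1)\le4\eta s\log s .$$
This gives the first inequality. In particular, $K_t=O(\log m/L)=o(1)$.

**Step 5: claim (iii) for $t_3<t\le t_4$.** Since $K_t<1$, arm $a_1$ was played in one of the last $m$ rounds. Let $s$ be its last play before $t$. By (15) and the definitions,
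$$K_t\ge K_s-\frac1\mu,\qquad\rho_t\le\rho_s+\frac mt,\qquad\frac Bs-\frac Bt\le\frac{m^2}{st}.$$
Both $G(1/\mu+m/t)$ and $m^2/(st)$ are $o(\Delta)$, because $G=O(L^3\Delta)$ and $m/s=O(L\Delta)$. By (13) and the second line of (14),
$$z_t\ge z_s-o(\Delta)\ge\tau\Delta/2-o(\Delta).$$
The third line of (14) now rules out $A_t=a_3$. This completes the induction and the proof. ∎
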